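# The Least Error in Simulating a Stochastic Differential Equation in $\mathbb R^1$ from $n$ Values of Its Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how accurately one step of a scalar diffusion can be simulated when its coefficients may be evaluated at most $n$ times and all other computation is free. Let the drift and the volatility be bounded, with Hölder smoothness $r\ge0$ and $s>0$, and let the volatility be bounded away from zero. We prove that the least worst-case error in total variation is $\exp\{-(\gamma/2+o(1))\,n\log n\}$, where $\gamma=\min(r+1,s)$.

We also treat driftless equations with volatility induced stationarity and a stationary moment of order above one. There the volatility is a known even function, nondecreasing in $|x|$, times an unknown factor that is $s$-Hölder in the Lamperti coordinate and bounded away from zero. The constant $s/2$ then improves to $s$, uniformly over initial values and over steps bounded away from zero. The constant $s$ is sharp for the supremum over such steps.

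**Key Words**

Diffusion Processes, Exact Simulation, Lower Bounds, Transition Density, Volatility Induced Stationarity.

## 1 Introduction

Consider a scalar diffusion
$$dX_t=a(X_t)\,dt+b(X_t)\,dW_t,\qquad X_0=x, \tag{1}$$
and suppose that we wish to draw $X_\Delta$ for a given step $\Delta>0$. Definitions and standard facts are collected in appendix 1.

Nicolau (2004) proposed to estimate the transition density by Monte Carlo, from the formula of Dacunha-Castelle and Florens-Zmirou (1986), and to invert the estimated distribution function. He described the method as free of simulation error in principle. He applied it to a driftless stationary diffusion for which the Euler scheme explodes. Once the numbers of bridges, time points and quadrature nodes are fixed, the method inspects the coefficients a fixed number of times. We ask how small the error of any such method can be.

The closest earlier work concerns rejection sampling, whose cost is random. Beskos and Roberts (2005) and Beskos, Papaspiliopoulos and Roberts (2006) simulate scalar diffusions exactly, using derivatives and primitives of the coefficients. In the bounded case, stopping their Poisson algorithm after $n$ evaluations gives an error $O(e^{-cn})$. Chen, Chewi, Daskalakis and Rakhlin (2026) give a rejection step that uses $O(\log(1/\varepsilon))$ evaluations with probability $1-\varepsilon$. Chen, Chewi, Rakhlin and Zhang (2026) use that step to simulate Langevin diffusions at a cost polylogarithmic in $1/\varepsilon$. Blanchet, Jin and Liu (2026) simulate multivariate elliptic diffusions with $C^1_b$ coefficients exactly, with finite expected work. Their lower bounds concern the horizon and the number of observation times. For the classes studied here we know of no earlier lower bound in terms of the accuracy, and no earlier upper bound of order $o(\log(1/\varepsilon))$.

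Let $a$ and $b$ be bounded, with Hölder smoothness $r\ge0$ and $s>0$, and let $b$ be bounded away from zero. We prove that the number of evaluations necessary and sufficient for worst-case total variation error $\varepsilon$ is
$$n(\varepsilon)\sim\frac{2}{\min(r+1,s)}\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)},\qquad\varepsilon\to0. \tag{2}$$
In particular, no method with a fixed budget is exact on the whole class. The lower bound remains valid when the derivatives and primitives used by Nicolau's method are supplied. For a class of equations with volatility induced stationarity that contains his second example, we show that the factor $2/s$ can be replaced by $1/s$. We count evaluations only, and make no claim about arithmetic cost.

Several tools are borrowed. The Poisson acceptance test comes from Beskos, Papaspiliopoulos and Roberts (2006), and our version is close to that of Chen, Chewi, Daskalakis and Rakhlin (2026). Interpolating a coefficient and treating the residual by a randomized series is familiar from the computation of expectations, where the optimal errors are polynomial in $n$ (Petras and Ritter, 2006). The link between analyticity and fast simulation goes back to Nacu and Peres (2005). Our lower bounds use the polynomial method (Nisan and Szegedy, 1994). A parity argument yields the same order $\log/\log\log$ in Hamiltonian simulation (Berry et al., 2014).

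The main new ingredient is a series for the logarithm of the transition density, in both coefficients, whose radius of convergence does not depend on the end point. It allows us to treat an unknown, rough volatility, for which Girsanov's formula is unavailable. Analytic dependence of the density itself on the drift was studied by Wang (2018).

Section 2 states the results and the procedure, and Section 3 discusses two examples. The proofs are in appendices 2 and 3.

## 2 Simulating an SDE through a series for the log-density

We encode the coefficients of (1) by
$$v_1=b^{-2}-1,\qquad v_2=a/b^2, \tag{3}$$
and regard $v=(v_1,v_2)$ as one function on $Z=\mathbb R\times\{1,2\}$. We work with series
$$F(v)=\sum_{k\ge0}\int_{Z^k}v(z_1)\cdots v(z_k)\,\mu_k(dz),\qquad \|F\|_\rho=\sum_{k\ge0}\rho^k|\mu_k|(Z^k),$$
where the $\mu_k$ are measures. Those with $\|F\|_\rho<\infty$ form a Banach algebra $\mathcal A_\rho$. Let $\phi$ denote the standard normal density.

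**Proposition 1** *There are absolute constants $\rho_0,C_0>0$ and real series $\ell_y\in\mathcal A_{\rho_0}$, $y\in\mathbb R$, with*
$$\ell_y(0)=0,\qquad\|\ell_y\|_{\rho_0}\le C_0(1+y^2),$$
*that have the following property. If $v$ is real and Borel, $\sup|v|\le\rho_0$ and $X_0=0$, then $X_1$ has density $\phi(y)\exp\{\ell_y(v)\}$.*

The proof is given in appendix 2.

Write $|\cdot|_r$ for the Hölder norm. Fix $r\ge0$, $s>0$ and $L>1$, and put
$$\mathcal F=\{(a,b):\ |a|_r\le L,\ |b|_s\le L,\ b\ge1/L\}.$$
Let
$$e_n=\inf\ \sup_{(a,b)\in\mathcal F}d_{TV}\big(\operatorname{law}(\hat X),\operatorname{law}(X_\Delta)\big). \tag{4}$$
The infimum is over all randomized adaptive methods that produce $\hat X$ from at most $n$ evaluations of $(a,b)$. By translation, $e_n$ does not depend on $x$.

**Proposition 2** *Let $\gamma=\min(r+1,s)$. There are $c,C>0$, depending on $r,s,L,\Delta$, such that for all large $n$*
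$$\Big(\frac cn\Big)^{\gamma n/2}\le e_n\le\Big(\frac{C\log^3n}{n}\Big)^{\gamma n/2}.$$
*Hence (2) holds. The lower bound persists if an evaluation at $\xi$ also returns all existing derivatives of $a$ and $b$ at $\xi$, together with*
$$U(\xi)=\int_x^\xi\frac1b,\qquad U^{-1}(\xi-x),\qquad G(\xi)=\int_x^\xi\frac a{b^2}.$$

The proof is given in appendix 2.

We turn to volatility induced stationarity. Let $b_0$ be a known positive, continuous, even function, nondecreasing on $[0,\infty)$, with
$$\int|\xi|^p\,b_0(\xi)^{-2}\,d\xi<\infty\quad\text{for some }p>1. \tag{5}$$
By the Cauchy–Schwarz inequality, the Lamperti coordinate $U_0(\xi)=\int_0^\xi 1/b_0$ is bounded. Put
$$\mathcal V=\{(0,b):\ b=b_0\cdot(\sigma\circ U_0),\ |\sigma|_s\le L,\ \sigma\ge1/L\}.$$
Fix $\Delta_0>0$. Let $e_n^*$ be the supremum, over $x\in\mathbb R$ and $\Delta\ge\Delta_0$, of the quantity (4) with $\mathcal V$ in place of $\mathcal F$.

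**Proposition 3** *There are $c,C>0$, depending on $b_0,s,L,\Delta_0$, such that for all large $n$*
$$\Big(\frac cn\Big)^{sn}\le e_n^*\le\Big(\frac{C\log n}{n}\Big)^{sn}.$$

The proof is given in appendix 3.

Both upper bounds come from one procedure. About $n/\log n$ evaluations are spent on interpolating the coefficients. This leaves an unknown residual $u$ with $\sup|u|\le\delta$, where $\delta$ is small and known. Each required transition density is then written as
$$\tilde p(y)\exp\{H_y(u)\}. \tag{6}$$
Here $\tilde p$ is a known density, and $H_y$ is a known real series with measures $\nu_k^y$, $k\ge1$, and no constant term. We draw from (6) as follows.

1. Draw $y$ from the density proportional to $\tilde p(y)\exp\|H_y\|_\delta$.
2. For $k\ge1$, draw independent Poisson processes on $Z^k$ with intensities $2\delta^k|\nu_k^y|$. Together they have finitely many points.
3. For each point $z=(z_1,\dots,z_k)$, evaluate $u(z_1),\dots,u(z_k)$. Let the point pass, independently of the others, with probability
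$$\frac12\Big(1+\frac{d\nu_k^y}{d|\nu_k^y|}(z)\prod_{i=1}^k\frac{u(z_i)}\delta\Big).$$
4. If every point passes, return $y$. Otherwise start again at step 1.

If the budget would be exceeded, the method stops and outputs $0$.

Remarks:

(i) If $a=0$ is known, proposition 2 holds with $\gamma=s$. If $b=1$ is known, it holds with $\gamma=r+1$. The upper bounds follow by taking the other smoothness index large, and the two families in the lower bound lie in these subclasses.

(ii) The lower bound of proposition 2 also holds for $E|X_\Delta-\hat X|$ under any coupling, which is the criterion in Nicolau (2004). Indeed, its proof uses a single 1-Lipschitz test function.

(iii) The upper bound of proposition 3 holds at every fixed step, but its lower bound is obtained by letting $\Delta\to\infty$. We do not prove that $s$ is the best constant at a fixed step. Nor do we decide whether the logarithmic factors in the two upper bounds are needed.

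## 3 Examples

The first example is $dX_t=a(X_t)\,dt+dW_t$. Write $\mathcal L(\varepsilon)=\log(1/\varepsilon)/\log\log(1/\varepsilon)$. For a bounded measurable drift, the optimal budget is asymptotic to $2\mathcal L(\varepsilon)$. For $|a|_2\le L$ it is asymptotic to $\frac23\mathcal L(\varepsilon)$. In the latter case the functions $G$ and $a^2+a'$ of the Dacunha-Castelle and Florens-Zmirou formula exist, but access to them does not lower the constant.

If the volatility is also unknown, with $s=1$, the constant is $2$ however smooth the drift may be. A constant change of volatility already shows that the growth in proposition 1 is of the right order. For $v_1\equiv z$ and $v_2\equiv0$ one has $\ell_y(v)=\frac12\log(1+z)-\frac12zy^2$.

The second example is
$$dX_t=(1+X_t^2)\,\sigma(\arctan X_t)\,dW_t.$$
The choice $\sigma\equiv1$ gives the equation simulated by Nicolau (2004), and (5) holds for $1<p<3$. For an unknown Lipschitz factor $\sigma$, a budget $(1+o(1))\mathcal L(\varepsilon)$ suffices, uniformly in $x$ and $\Delta\ge\Delta_0$. The equation $dX_t=\sigma(X_t)\,dW_t$, with the same class of $\sigma$, requires twice that budget.

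The Euler scheme ranks these equations in the opposite order. Monotonicity and (5) imply $|\xi|^{(p+1)/2}/b(\xi)\to0$ throughout $\mathcal V$. By a result of Richter, reported in appendix 3 of Nicolau (2004), the scheme then explodes with positive probability.

The proofs explain the factor of two. With bounded volatility, the process travels a distance $\sqrt n$ with probability $e^{-O(n)}$, far above the target error. The $n$ evaluations therefore resolve the coefficients only at scale $n^{-1/2}$. Under (5) the whole line has finite Lamperti length, and they resolve it at scale $n^{-1}$.

## Appendix 1

**Smoothness.** Let $r=k+\alpha$, with $k\ge0$ an integer and $0<\alpha\le1$. Then $|f|_r$ is the largest of $\sup|f|,\dots,\sup|f^{(k)}|$ and the $\alpha$-Hölder constant of $f^{(k)}$. For Borel $f$ we put $|f|_0=\sup|f|$. Piecewise polynomial interpolation on a uniform grid of mesh $w$ has error at most $C|f|_rw^r$. For $r=0$ we use the zero function. The constants $c,C$ may change from line to line.

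**Methods.** A method has a random seed whose law does not depend on the coefficients. Each evaluation point, and the output, is a measurable function of the seed and the earlier answers. We use $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$.

**Diffusions.** All equations below have non-explosive weak solutions that are unique in law, also up to the exit time from an interval. A driftless solution is a time change of Brownian motion with clock $\int b^{-2}$. It converges in law to the density proportional to $b^{-2}$ when that function is integrable.

Let $f_+$ and $f_-$ be the increasing and decreasing positive fundamental solutions of $\frac12b^2f''+af'=\lambda f$. The resolvent density from $x$ to $y$ is $b(y)^{-2}g(x,y)$, where
$$g(x,y)=\frac{2\,f_\pm(x)/f_\pm(y)}{(f_+'/f_+)(y)-(f_-'/f_-)(y)}\qquad\text{for }\pm(y-x)\ge0. \tag{7}$$
For these facts see Karatzas and Shreve (1991, section 5.5) and Borodin and Salminen (2002, chapter II).

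**The algebra.** An element of $\mathcal A_\rho$ is a sequence $(\mu_k)_{k\ge0}$ of symmetric complex Borel measures with finite norm, where $\mu_0\in\mathbb C$. The symmetrized tensor product makes $\mathcal A_\rho$ a commutative unital Banach algebra. A point value $v(z)$ is an element of norm $\rho$. All families of measures below are measurable kernels, and are integrated setwise. We use three facts.

(A1) For complex Borel $v$ with $\sup|v|\le\rho$, the map $F\mapsto F(v)$ is multiplicative and $|F(v)|\le\|F\|_\rho$.

(A2) If $F(0)=0$ and $\rho'\le\rho$, then $\|F\|_{\rho'}\le(\rho'/\rho)\|F\|_\rho$.

(A3) If $\sup|\tilde v|\le\rho/2$, the binomial formula gives $\|F(\tilde v+\cdot)\|_{\rho/2}\le\|F\|_\rho$.

## Appendix 2

**Proof of proposition 1.** All norms are in $\mathcal A_\rho$. The constants $C$ are absolute, and $\rho$ is a sufficiently small absolute constant.

*(i) The resolvent.* Let $\Sigma=\{\kappa:|\arg\kappa|<5\pi/12,\ |\kappa|>1/2\}$. On $\Sigma$ we have $\operatorname{Re}\kappa\ge|\kappa|/4$. Consider, in $C_b(\mathbb R;\mathcal A_\rho)$, the equations
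$$\chi_\pm(\xi)=\int_0^\infty e^{-2\kappa\tau}\big[\kappa(v_1-\chi_\pm^2)\mp2v_2(1+\chi_\pm)\big](\xi\mp\tau)\,d\tau. \tag{8}$$
The right side has norm at most $2(\rho+\|\chi_\pm\|^2)+8\rho(1+\|\chi_\pm\|)$. It maps the ball of radius $11\rho$ into itself, with Lipschitz constant at most $52\rho$. Iteration from zero thus converges uniformly on $\Sigma$. The solutions are holomorphic in $\kappa$, have no constant term, and satisfy $\|\chi_\pm\|\le11\rho$.

Evaluate them at a real $v$, with $\kappa\in\Sigma$ real. Differentiating (8) shows that
$$f_\pm(\xi)=\exp\Big\{\pm\kappa\int_0^\xi(1+\chi_\pm)\Big\}$$
solve $f''+2v_2f'=\kappa^2(1+v_1)f$. They are the fundamental solutions for $\lambda=\kappa^2/2$. Write $g_\kappa$ for the function (7). For $y\ge0$ we obtain
$$\kappa g_\kappa(0,y)=e^{-\kappa y+\Psi(\kappa)},\qquad \Psi(\kappa)=-\kappa\int_0^y\chi_+-\log\Big(1+\frac{\chi_+(y)+\chi_-(y)}2\Big).$$
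The case $y<0$ follows by reflection.

These formulas extend $g_\kappa$ to $\Sigma$, with $|\kappa g_\kappa(0,y)|\le2e^{-|\kappa y|/8}$. For bounded continuous $f$, the Laplace transform of $t\mapsto Ef(X_t)$ is therefore holomorphic and $O(1/|\lambda|)$ on $\{|\arg\lambda|<5\pi/6,\ |\lambda|>1/8\}$. Laplace inversion and Fubini's theorem show that $X_1$ has density
$$p_v(y)=\frac{1+v_1(y)}{2\pi i}\int_\Gamma e^{\kappa^2/2}\,\kappa g_\kappa(0,y)\,d\kappa,\qquad \Gamma=\{\kappa_0+\tau e^{\pm i\pi/3}:\tau\ge0\}. \tag{9}$$
The contour is oriented upwards, and any $\kappa_0\ge1$ may be used.

*(ii) A saddle point in the algebra.* Let $y\ge0$ and take $\kappa_0=1+y$. Then $\|\Psi(\kappa)\|\le C\rho\kappa_0|\kappa|$ on $\Sigma$. If $\kappa\in\Gamma$, then $|\kappa|\ge\kappa_0$, and the closed disc of radius $|\kappa|/4$ about $\kappa$ lies in $\Sigma$. Cauchy's inequalities give
$$\|\Psi^{(j)}(\kappa)\|/j!\le C\rho\kappa_0|\kappa|\,(4/|\kappa|)^j.$$
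For $\zeta\in\mathcal A_\rho$ with $\|\zeta\|\le\kappa_0/8$, define $\Psi(\kappa+\zeta)$ and its derivatives by their Taylor series at $\kappa$. On $\Gamma$,
$$\|\Psi(\kappa+\zeta)\|\le C\rho\kappa_0|\kappa|,\qquad\|\Psi'(\kappa+\zeta)\|\le C\rho\kappa_0,\qquad\|\Psi''(\kappa+\zeta)\|\le C\rho. \tag{10}$$
Hence $\zeta\mapsto-\Psi'(\kappa_0+\zeta)$ is a contraction of this ball. From now on $\zeta$ is its fixed point, so $\|\zeta\|\le C\rho\kappa_0$.

For $0\le t\le1$ put
$$I(t)=\frac1{2\pi i}\int_\Gamma\exp\Big\{\tfrac12(\kappa+t\zeta-y)^2+\Psi(\kappa+t\zeta)\Big\}\,d\kappa.$$
By commutativity, the $t$-derivative of the integrand equals $\zeta$ times its $\kappa$-derivative. The integrand and these derivatives have norm at most $\exp\{-|\kappa|^2/4+O(|\kappa|)\}$. It follows that $I'(t)=0$, so $I(0)=I(1)$.

Write $\kappa=\kappa_0+\omega$. Apply Taylor's formula along each ray of $\Gamma$, and use $\zeta+\Psi'(\kappa_0+\zeta)=0$. The exponent in $I(1)$ becomes
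$$\tfrac12(1+\omega)^2+\Phi+Q(\omega),\qquad\Phi=\zeta+\tfrac12\zeta^2+\Psi(\kappa_0+\zeta).$$
By (10), $\|\Phi\|\le C\rho\kappa_0^2$ and $\|Q(\omega)\|\le C\rho|\omega|^2$. Moreover,
$$\frac1{2\pi i}\int e^{(1+\omega)^2/2}\,d\omega=\frac1{\sqrt{2\pi}},\qquad \big|e^{(1+\omega)^2/2}\big|=e^{1/2+|\omega|/2-|\omega|^2/4}.$$
Since $\|e^Q-1\|\le e^{\|Q\|}-1$, we get $I(1)=(2\pi)^{-1/2}e^\Phi(1+B)$ with $\|B\|\le C\rho\le1/2$.

By (9) and (A1), $p_v(y)$ is the value at $v$ of $(1+v_1(y))e^{-y^2/2}I(0)$. Thus $p_v(y)=\phi(y)e^{\ell_y(v)}$, where
$$\ell_y=\log(1+v_1(y))+\Phi+\log(1+B).$$
This series has no constant term, depends measurably on $y$, and has norm at most $C(1+y^2)$. Since $p_v\ge0$ for real $v$, we may replace its measures by their real parts. ∎

The next lemma analyses the procedure of section 2.

**Lemma 1** *Suppose that (6) is a probability density, that $\sup|u|\le\delta\le\rho$, and that*
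$$\int\tilde p(y)\,e^{2\|H_y\|_\rho}\,dy\le3/2. \tag{11}$$
*Then steps 1–4, run without a budget, return a draw from (6). The number $K$ of evaluations of $u$ satisfies $E(\rho/\delta)^K\le2$.*

**Proof.** Given $y$, the number of points that fail is Poisson with mean $\|H_y\|_\delta-H_y(u)$. The acceptance probability is therefore $\exp\{H_y(u)-\|H_y\|_\delta\}$, which proves the first claim.

Let $K_1$ be the number of evaluations in one round. The Poisson exponential formula gives
$$E\big[(\rho/\delta)^{K_1};K_1\ge1\mid y\big]=e^{-2\|H_y\|_\delta}\big(e^{2\|H_y\|_\rho}-1\big).$$
The normalizing constant in step 1 is at least one. So (11) yields $E[(\rho/\delta)^{K_1};K_1\ge1]\le1/2$. A round with $K_1=0$ always accepts. Bound $K$ by the cost of independent rounds run up to the first such round. This gives $E(\rho/\delta)^K\le\sum_{j\ge0}2^{-j}=2$. ∎

**Proof of proposition 2, upper bound.** Take $x=0$. By (A2), fix $\rho\le\rho_0$ with $\|\ell_y\|_\rho\le(1+y^2)/100$. Put
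$$h=\Delta/n,\qquad R=C_1\sqrt{n\log n},\qquad J=[-R,R],\qquad n_0=\lfloor n/\log n\rfloor,\qquad w=R/n_0.$$
Then $w\asymp n^{-1/2}\log^{3/2}n$, and $\sqrt h\le w\le1$ for large $n$. If $C_1$ is large, the exponential martingale inequality gives
$$P\Big(\sup_{t\le\Delta}|X_t|\ge R\Big)\le2e^{-(R-L\Delta)^2/(2L^2\Delta)}\le n^{-\gamma n/2}. \tag{12}$$

Use $n_0$ evaluations to construct $\tilde a,\tilde b$ with $|\tilde a-a|\le Cw^r$ and $|\tilde b-b|\le Cw^s$ on $J$. Clip them to $[-L,L]$ and $[1/L,L]$. Extend $\tilde b$ by its end values, and let $\bar b$ be its convolution with a smooth probability density of small fixed width. The functions $b$ in the class are equicontinuous. We can therefore choose the width so that, for large $n$,
$$1/L\le\bar b\le L,\qquad|\bar b'|\le C,\qquad|\bar b^2/b^2-1|\le\rho/4\ \text{ on }J.$$

The map $V(\xi)=h^{-1/2}\int_0^\xi1/\bar b$ is known. By Itô's formula, until $X$ leaves $J$, the process $V(X_{ht})$ has coefficients (3) given by
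$$v_1\circ V=\bar b^2/b^2-1,\qquad v_2\circ V=\sqrt h\,\big(a\bar b/b^2-\bar b'/2\big).$$
Set $v=0$ outside $V(J)$, and let $Y$ be the corresponding diffusion, started at zero. By uniqueness up to the exit time, the total variation distance between the laws of $V^{-1}(Y_n)$ and $X_\Delta$ is bounded by (12).

Define $\tilde v$ in the same way from $\tilde a,\tilde b$, and put $u=v-\tilde v$. For large $n$,
$$\sup|\tilde v|\le\rho/2,\qquad\sup|u|\le C(w^s+\sqrt h\,w^r)\le\delta:=Cw^\gamma\le\rho/2.$$
One value of $u$ costs at most one evaluation of $(a,b)$.

We simulate $Y$ in $n$ unit steps. At each step, translate the current state to zero and put
$$\tilde p(y)=\phi(y)e^{\ell_y(\tilde v)},\qquad H_y(u)=\ell_y(\tilde v+u)-\ell_y(\tilde v).$$
By proposition 1, the transition density is (6). By (A3), $\|H_y\|_{\rho/2}\le(1+y^2)/100$. So (11) holds with radius $\rho/2$, because
$$\int\phi(y)e^{3(1+y^2)/100}\,dy=e^{0.03}/\sqrt{0.94}<3/2.$$

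Let $K$ be the total cost of the $n$ steps. Lemma 1 and successive conditioning give $E(\rho/(2\delta))^K\le2^n$. Hence
$$P(K>n-n_0)\le2^n(2\delta/\rho)^{n-n_0}\le(Cw^\gamma)^n,$$
where we used $w^{-\gamma n_0}\le C^n$. The error of the method is at most this probability plus (12). ∎

Both lower bounds rest on the following standard observation.

**Lemma 2** *Let $M>n$, and let coefficients be indexed by $\epsilon\in\{0,1\}^M$. Suppose that the answer at any point depends on at most one bit $\epsilon_j$, with $j$ determined by the point. Let $f$ be bounded and Borel. If a method with budget $n$ satisfies $|E_\epsilon f(\hat X)-E_\epsilon f(X_\Delta)|\le e$ for all $\epsilon$, then*
$$\Big|\sum_\epsilon(-1)^{|\epsilon|}E_\epsilon f(X_\Delta)\Big|\le2^Me.$$

**Proof.** For a fixed seed, the method is a decision tree of depth at most $n$ in the bits. Each leaf is a subcube with a free coordinate, over which the signs $(-1)^{|\epsilon|}$ sum to zero. Averaging over the seed gives $\sum_\epsilon(-1)^{|\epsilon|}E_\epsilon f(\hat X)=0$. ∎

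**Proof of proposition 2, lower bound.** We use only coefficients in a small Hölder neighbourhood of $(0,1)$. By translation and Brownian scaling we may assume $x=0$ and $\Delta=1$.

*(i) Two families.* Let $M\in\{n+1,n+2\}$ be even. Put $w=M^{-1/2}$ and $\delta=c_0w^\gamma$. Fix a nonzero $\psi\ge0$ in $C_c^\infty(0,1)$, and let $\psi_j(\xi)=\psi(\xi/w-j+1)$ for $1\le j\le M$. The function $\psi_j$ is supported in the cell $((j-1)w,jw)$. Define
$$\begin{aligned}
&\text{(D)}\quad b=1,\quad a=\delta\sum_jz_j\psi_j'&&\text{if }\gamma=r+1,\\
&\text{(V)}\quad a=0,\quad 1/b=1+\delta w^2\sum_jz_j\psi_j''&&\text{if }\gamma=s.
\end{aligned}$$
For small $c_0$, these coefficients lie in $\mathcal F$ whenever all $z_j\in[-1,1]$. In case (D), $U(\xi)=\xi$ and $G=\delta\sum z_j\psi_j$. In case (V), $G=0$, and $U(\xi)=\xi+\delta w^2\sum z_j\psi_j'(\xi)$ maps each cell onto itself. Thus even the enlarged answer at a point depends on at most one $z_j$.

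Let $A=[5\sqrt M,5\sqrt M+1]$ and $f(y)=\operatorname{dist}(y,A^c)$. This function is 1-Lipschitz, takes values in $[0,1/2]$ and has integral $1/4$. Put
$$P(z_1,\dots,z_M)=Ef(X_1),\qquad D(z)=\sum_{\epsilon}(-1)^{|\epsilon|}P(z\epsilon).$$
Lemma 2 gives
$$|D(z)|\le2^Me_n\qquad(-1\le z\le1). \tag{13}$$

*(ii) Taylor coefficients.* The function $P$ extends holomorphically to $\max|z_j|\le c_1/\delta$, with $|P|\le C^M$ there.

In case (V) this follows from proposition 1, since $y^2\le36M$ on $A$. In case (D) we use Girsanov's formula
$$P=E\Big[f(W_1)\exp\Big\{\int_0^1a(W_t)\,dW_t-\frac12\int_0^1a(W_t)^2\,dt\Big\}\Big].$$
For complex $a$, its modulus is at most $\exp(\sup|\operatorname{Im}a|^2/2)$. On the polydisc, $\sup|a|\le C\sqrt M$.

The alternating sum keeps only the monomials that contain every variable. Therefore
$$D(z)=\sum_{k\ge M}d_kz^k,\qquad|d_k|\le C^M(\delta/c_1)^k,\qquad d_M=\partial_{z_1}\cdots\partial_{z_M}P(0). \tag{14}$$

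*(iii) The leading coefficient.* The resolvent $F$ of a bounded function $F_0$, at $\lambda=\kappa^2/2$, solves
$$(\kappa^2-\partial^2)F=2(1+v_1)F_0-\kappa^2v_1F+2v_2F'.$$
The kernel of $(\kappa^2-\partial^2)^{-1}$ is $e^{-\kappa|\xi-\xi'|}/(2\kappa)$. For small $\sup|v|$, iteration converges in the norm $|\kappa|\sup|F|+\sup|F'|$, and gives
$$\kappa g_\kappa(0,y)=\sum_{k\ge0}\int_{\mathbb R^k}\prod_{i=1}^k\Big[-\frac\kappa2v_1(\xi_i)+v_2(\xi_i)\operatorname{sgn}(\xi_{i+1}-\xi_i)\Big]e^{-\kappa\Lambda}\,d\xi. \tag{15}$$
Here $\xi_0=0$, $\xi_{k+1}=y$ and $\Lambda=\sum_{i=0}^k|\xi_{i+1}-\xi_i|$. On $\Sigma$, the $k$th term has modulus at most $(20\sup|v|)^k$. We may thus insert (15) in (9) and differentiate under the integrals.

The mixed derivative in (14) selects $k=M$, with $\xi_i$ in cell $\pi(i)$ for some permutation $\pi$. Let $y\in A$, so that $y$ lies to the right of all the cells and $v_1(y)=0$. On each such product of cells, $\Lambda$ is affine, with
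$$\partial_{\xi_i}\Lambda=\operatorname{sgn}(\xi_i-\xi_{i-1})-\operatorname{sgn}(\xi_{i+1}-\xi_i).$$
This slope is $-2\operatorname{sgn}(\xi_{i+1}-\xi_i)$ if the path $0,\xi_1,\dots,\xi_M,y$ turns at $\xi_i$. Otherwise it is zero.

Integrate by parts to remove the derivatives from the $\psi_j$. Only the set $\mathcal Z$ of permutations whose path turns at every $\xi_i$ survives. Each variable contributes a factor $-2\delta\kappa$ in case (D), and $-4\delta w^2\kappa^3$ in case (V). Put $(\beta,N)=(2,M)$ or $(4w^2,3M)$ accordingly. With $\mathrm{He}_N$ the monic Hermite polynomial,
$$\frac1{2\pi i}\int_\Gamma\kappa^Ne^{\kappa^2/2-\kappa\Lambda}\,d\kappa=(-1)^N\phi^{(N)}(\Lambda)=\mathrm{He}_N(\Lambda)\phi(\Lambda).$$
Since $M$ is even,
$$d_M=(\beta\delta)^M\sum_{\pi\in\mathcal Z}\int f(y)\int\prod_{i=1}^M\psi_{\pi(i)}(\xi_i)\,\mathrm{He}_N(\Lambda)\phi(\Lambda)\,d\xi\,dy.$$

The zeros of $\mathrm{He}_N$ are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{N-1}$. They are therefore at most $2\sqrt N<4\sqrt M$. As $\Lambda\ge y\ge5\sqrt M$, we have $\mathrm{He}_N(\Lambda)\ge M^{N/2}$, and every term is positive.

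Keep only $\pi=(2,1,4,3,\dots,M,M-1)$, for which $\Lambda\le y+2Mw\le8\sqrt M$. In both cases $\beta^MM^{N/2}w^M\ge1$. Hence
$$d_M\ge\tfrac14(\beta\delta)^MM^{N/2}\Big(w\int\psi\Big)^M\phi(8\sqrt M)\ge(c\delta)^M. \tag{16}$$

*(iv) Conclusion.* Truncate the series for $D$ at degree $2M$. By (14), for large $M$ this changes $D$ by at most $(C\delta^2)^M$ on $[-1,1]$. Bernstein's growth inequality bounds a polynomial of degree $d$ on the unit circle by $(1+\sqrt2)^d$ times its maximum modulus on $[-1,1]$. Combining it with Cauchy's inequality, (13) and (16), we obtain
$$(c\delta)^M\le d_M\le6^M\big(2^Me_n+(C\delta^2)^M\big).$$
Since $\delta\to0$, the last term is negligible. So $e_n\ge(c\delta)^M\ge(c/n)^{\gamma n/2}$, after adjusting $c$. ∎

## Appendix 3

**Proof of proposition 3, upper bound.** Use $n_0=\lfloor n/\log n\rfloor$ evaluations to interpolate $\sigma$ on the bounded interval $U_0(\mathbb R)$. Clip the interpolant $\tilde\sigma$ to $[1/L,L]$. Write
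$$\tilde m=\big(b_0\cdot(\tilde\sigma\circ U_0)\big)^{-2},\qquad m=b^{-2}=\tilde m(1+u),\qquad\sup|u|\le\delta:=Cn_0^{-s}.$$
In this appendix the series are in $u$, with $Z=\mathbb R$. All estimates are uniform over Borel functions $m$ with $1/(2L^2)\le mb_0^2\le2L^2$.

Let $q_t(x,y)$ be the continuous symmetric transition density with respect to $m(y)\,dy$. Let $g_\lambda(x,y)$ now denote its Laplace transform, continued to $|\arg\lambda|\le3\pi/4$. Put $\mathcal D=\{f\in L^2(m):f'\in L^2(d\xi)\}$. Then $g_\lambda(x,\cdot)$ is the element of $\mathcal D$ with
$$\frac12\int g_\lambda(x,\cdot)'f'+\lambda\int g_\lambda(x,\cdot)\,f\,m=f(x)\qquad(f\in\mathcal D). \tag{17}$$

*(i) A bound for the resolvent.* For $\mu>0$ put
$$\mathcal E_\mu(f)=\frac12\int|f'|^2+\mu\int|f|^2m,\qquad\Theta_\mu(x)=\sup_{0\ne f\in\mathcal D}\frac{|f(x)|^2}{\mathcal E_\mu(f)},\qquad\langle x\rangle=1+|x|.$$
We claim that
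$$\Theta_\mu(x)\le C(\langle x\rangle+1/\mu)\quad(\mu>0),\qquad\Theta_\mu(x)\le Cb_0(x)/\sqrt\mu\quad(\mu\ge1). \tag{18}$$
For the first bound, average $|f(x)|^2\le2|f(\xi)|^2+2|x-\xi|\int|f'|^2$ over $\xi\in[0,1]$. For the second, combine
$$|f(x)|^2\le|f(0)|^2+2b_0(x)\int\frac{|ff'|}{b_0},\qquad|f(0)|^2\le\int_0^1\big(|f|^2+2|ff'|\big),\qquad\int\frac{|ff'|}{b_0}\le\frac{C\mathcal E_\mu(f)}{\sqrt\mu}.$$
The first of these three inequalities uses the monotonicity of $b_0$.

We now follow the weight method of Combes and Thomas (1973). Let $\mu=|\lambda|$, and put
$$\Omega(\xi)=\exp\{\eta\sqrt\mu\,|U_0(\xi)-U_0(x)|\},\qquad F=\Omega\,g_\lambda(x,\cdot).$$
The weight is bounded and $|\Omega'/\Omega|\le\eta\sqrt\mu/b_0$. So $f=\Omega\bar F$ is admissible in (17). With this choice, and $\eta\le1$, the left side of (17) differs from $\frac12\int|F'|^2+\lambda\int|F|^2m$ by at most $C\eta\,\mathcal E_\mu(F)$. The latter expression has modulus at least $\cos(3\pi/8)\,\mathcal E_\mu(F)$. For a small fixed $\eta$, it follows that
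$$c\,\mathcal E_\mu(F)\le|F(x)|\le\big(\Theta_\mu(x)\mathcal E_\mu(F)\big)^{1/2}.$$
Evaluating $F$ at $y$ gives
$$|g_\lambda(x,y)|\le C\big(\Theta_\mu(x)\Theta_\mu(y)\big)^{1/2}e^{-\eta\sqrt\mu|U_0(x)-U_0(y)|}. \tag{19}$$

We also have
$$\sup_x\ \mu\int\Theta_\mu(\xi)\,e^{-\eta\sqrt\mu|U_0(x)-U_0(\xi)|}\,m(\xi)\,d\xi\le C. \tag{20}$$
For $\mu\ge1$, use the second bound in (18) and integrate in the variable $U_0(\xi)$. For $\mu\le1$, use the first bound and (5).

*(ii) The series for $q_t$.* Let $\tilde g_\lambda$ and $\tilde q_t$ correspond to $\tilde m$. For small $\sup|u|$, iterating (17) gives
$$g_\lambda(x,y)=\sum_{k\ge0}(-\lambda)^k\int\tilde g_\lambda(x,\xi_1)\cdots\tilde g_\lambda(\xi_k,y)\prod_{i=1}^ku(\xi_i)\tilde m(\xi_i)\,d\xi_i.$$
Apply (19), discard the last exponential factor, and integrate $\xi_k,\dots,\xi_1$ in turn using (20). The $k$th measure has total variation at most $C^{k+1}(\Theta_\mu(x)\Theta_\mu(y))^{1/2}$. For a small fixed $\rho\le1/2$, the series therefore has norm at most $C(1+1/\mu)\langle x\rangle^{1/2}\langle y\rangle^{1/2}$.

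Invert the Laplace transform along the rays $\arg\lambda=\pm3\pi/4$, joined by an arc of radius $1/t$. For every $j\ge0$ and $t\ge\Delta_0$, this represents $\partial_t^jq_t(x,y)$ by a series of norm at most
$$C_j\langle x\rangle^{\alpha}\langle y\rangle^{1/2},\qquad\alpha=1/2. \tag{21}$$

Next we remove the weights. The function $F(x)=\partial_t^jq_t(x,y)$ satisfies the backward equation $F''=2m\,\partial_tF$. By (21) and (5), $F''$ is integrable, so $F'$ has a limit at $+\infty$. The limit is zero because $F=O(\sqrt x)$. For $x\ge0$ we thus have
$$\partial_t^jq_t(x,y)=\partial_t^jq_t(0,y)-2\int_0^\infty\min(x,\xi)\,\partial_t^{j+1}q_t(\xi,y)\,\tilde m(\xi)(1+u(\xi))\,d\xi. \tag{22}$$
A reflected identity holds for $x\le0$.

Suppose that (21) holds for all $j$, with some $\alpha\in[0,1/2]$. Put $\alpha'=\max(\alpha+1-p,0)$. Then $\min(x,\xi)\langle\xi\rangle^\alpha\le\langle x\rangle^{\alpha'}\langle\xi\rangle^p$. Inserting the series in the right side of (22), and using (5), we obtain representations that satisfy (21) with $\alpha'$ in place of $\alpha$.

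Since $p>1$, finitely many repetitions give $\alpha=0$. By symmetry, the same argument then removes the weight in $y$. Taking real parts, we conclude that $q_t(x,y)$ is represented by a real series of norm at most $C$, uniformly in $x,y$ and $t\ge\Delta_0$. Its constant term is $\tilde q_t(x,y)$.

*(iii) A lower bound for the constant term.* For every $\tau>0$, the Cauchy–Schwarz inequality gives
$$q_\tau(0,0)=\int q_{\tau/2}(0,\xi)^2m(\xi)\,d\xi\ge\Big(\int m\Big)^{-1}.$$
Let $T$ be the hitting time of zero. Apply the strong Markov property at $T$, then symmetry, then the strong Markov property again. For $t\ge\Delta_0$ this gives
$$q_t(x,y)\ge P_x(T\le\Delta_0/3)\,P_y(T\le\Delta_0/3)\Big(\int m\Big)^{-1}.$$

From any $x>x_0>0$, the mean time to reach $x_0$ is at most $2\int_{x_0}^\infty\xi m(\xi)\,d\xi$. Fix $x_0$ so that this is at most $\Delta_0/12$. Then $x_0$ is reached by time $\Delta_0/6$ with probability at least $1/2$. Since $m\le C$, the time change shows that, from any point of $[0,x_0]$, zero is reached within time $\Delta_0/6$ with probability at least $c$. Negative starting points are treated in the same way. Hence $\tilde q_t(x,y)\ge c$.

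*(iv) Conclusion.* The density of $X_\Delta$ has the form (6), with
$$\tilde p(y)=\tilde m(y)\tilde q_\Delta(x,y),\qquad H_y(u)=\log(1+u(y))+\log\frac{q_\Delta(x,y)}{\tilde q_\Delta(x,y)}.$$
By (ii), (iii) and (A2), we may decrease $\rho$ so that the logarithmic series converge and $\|H_y\|_\rho\le1/10$ for all $x,y$ and $\Delta\ge\Delta_0$. Then (11) holds. By lemma 1, the error is at most
$$P(K>n-n_0)\le2(\delta/\rho)^{n-n_0}\le(C\log n/n)^{sn}.\qquad∎$$

**Proof of proposition 3, lower bound.** Let $M=n+1$, $w=U_0(1)/M$ and $\delta=c_0M^{-s}$. With $\psi$ as in appendix 2, put
$$\sigma_\epsilon^{-2}=1+\delta\sum_{j=1}^M\epsilon_j\,\psi(\cdot/w-j+1).$$
For small $c_0$, these functions define members of $\mathcal V$ to which lemma 2 applies.

Let $m_*=\int b_0^{-2}$. Setting $\epsilon_j=1$ adds a mass $m_j\asymp\delta/M$ to $b^{-2}$, inside $(0,1)$. Therefore
$$\lim_{\Delta\to\infty}P_\epsilon(X_\Delta<0)=\frac{m_*/2}{m_*+\sum_j\epsilon_jm_j}.$$
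Apply lemma 2 to the indicator of $(-\infty,0)$ for each $\Delta\ge\Delta_0$, and let $\Delta\to\infty$. Writing the mixed difference as an integral of the $M$th derivative, we find
$$2^Me_n^*\ge\frac{m_*}2\,M!\int_0^{m_1}\!\!\cdots\!\int_0^{m_M}\frac{dt_M\cdots dt_1}{(m_*+t_1+\dots+t_M)^{M+1}}\ge M!\,(c\delta/M)^M.$$
Since $M!\ge(M/e)^M$, this yields $e_n^*\ge(c/n)^{sn}$. ∎
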